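# Conformal Decisions Without a Fallback: Controlling Any Number of Risks in Unknown Finite-State Worlds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal decision theory controls the long-run risk of an agent on adversarial data, provided the designer supplies a fallback that eventually becomes safe. We show that no fallback is needed when the agent has $A$ actions and observes one of $S$ states. Suppose that a controller with full knowledge of the dynamics could meet a collection of bounded risk targets from every state and on every trajectory. We give one deterministic controller that meets them too, although it knows nothing about the dynamics and sees only the consequences of its own decisions. At every time $T$ and on every trajectory, each risk exceeds its target by at most $34(S^4A/T)^{1/3}$. Its average utility is at most that much below the best level such an informed controller can guarantee from every state. The bound does not depend on the number of risks, which may be infinite. We also prove that no bound polynomial in $S$ can improve the exponent $1/3$, even with two risks and known dynamics.

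## I. Introduction

An autonomous system is rarely judged by one number. A delivery robot must keep away from pedestrians, avoid blocking corridors and arrive on time, and each of its decisions changes the situation in which it makes the next. Its predictions can be wrong in ways that no probabilistic model describes.

Conformal decision theory (CDT), introduced by Lekeufack, Angelopoulos, Bajcsy, Jordan and Malik [1], gives guarantees that survive such errors. It feeds the realized loss back into a parameter that sets the agent's caution. Its proof assumes *eventual safety*: enough caution must lead to a fallback with low average loss over $K$ steps. The authors note that such a fallback need not exist and that providing one takes knowledge of the domain. They also leave open the question of utility guarantees.

The assumption is hard to meet. A robot that stops can be hit by pedestrians, as happens in the experiments of [1]. With several risks, caution about one can raise another. Can an agent be safe whenever safety is possible, without being told how?

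We show that it can, if states and actions are finite and safety is possible from every state. The controller follows one principle:

> *Seek out the transitions that are scarce in your record, and strike from the record whatever already adds up to a safe loop.*

Everything struck out is safe on average, so it is enough to keep the remaining record small. That is a counting problem on a finite graph, and the losses do not appear in it. This is why the number of risks has no effect on the bound.

We make three contributions.

- We construct a controller whose outcomes, after removal of a fraction $O((S^4A/T)^{1/3})$ of their weight, attain the minimax value of an informed controller started in the worst state. This holds for every quasiconvex, lower semicontinuous criterion (Theorem 1).
- We deduce risk and worst-case utility guarantees for arbitrarily many bounded losses (Corollary 2). If the targets can be met with a margin, we recover the $O(1/T)$ rate of [1], and the controller itself serves as a fallback for any planner (Corollary 3).
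- We construct known worlds with two risks and $O(\log T)$ states in which every controller has excess risk of order at least $T^{-1/3}$, up to a logarithmic factor (Theorem 4).

In finite-state worlds, a condition that the designer had to establish is thus replaced by the mere existence of a solution.

## II. Related Work

**Online Risk Control.** For prediction sets, the whole label space is a ready fallback [2], [3]. Recent work applies CDT to AI oversight, again under eventual safety [4], and extends it to conditional value-at-risk [5]. Yeh et al. [6] obtain risk control together with regret bounds against a fixed, rarely unsafe decision. They assume convex costs, convex or monotone safety losses, and the existence of an always-safe decision, and their model has no state. Our benchmark is the worst-case guarantee of an informed controller. Some restriction on the benchmark is necessary, because competing with the best safe decision in hindsight is impossible [7].

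**Approachability.** Controlling several averages at once is Blackwell's problem [8]. Mannor, Perchet and Stoltz [9] treat unknown games without state, when the payoffs of all actions are revealed. Games with state have been treated with a known model and a recurrence condition [10], and with an unknown stochastic model and episodic resets [11]. These results approach a target set in a Euclidean space. Ours holds on every trajectory, needs no resets, and approaches the target in total variation over an arbitrary outcome space. We borrow an idea from the response-based method of Bernstein and Shimkin [12]: use one side of an auxiliary zero-sum game to act and the other side to generate a target.

**Games on Graphs & Exploration.** In a known finite game with several mean-payoff constraints, an adversary who can win can do so without memory [13], [14], and weighted sums of the constraints can be used to find the winner [15]. Definition 2 and Propositions 1 and 2 adapt these facts. For a single objective, optimistic exploration of unknown games is classical [16], [17]. One could run such a learner inside Blackwell's strategy, but that route inherits a dependence on the number of risks. Our potential function is related to those that keep the queues of a processing network stocked but bounded [18].

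**Switching Costs.** Limits on switching slow down online optimization against an adaptive adversary [19]. A world with few states cannot remember the agent's last policy, so it cannot charge for every change of policy. Our lower bound gets around this with the folding construction used to separate deep from shallow networks [20].

## III. Conformal Decision Theory Without a Fallback

Let $\mathcal X$ be a set of $S$ states, $\mathcal U$ a set of $A$ actions, and $\mathcal Y$ an arbitrary set of outcomes. A *world* is a family of nonempty sets $W(x,u)\subseteq\mathcal Y\times\mathcal X$. At time $t$ the agent sees $x_t$, chooses $u_t$, and then observes some pair
$$(y_t,x_{t+1})\in W(x_t,u_t).$$
The pair may depend arbitrarily on the whole history, including $u_t$. The agent does not know $W$ and never learns what another action would have produced. For the delivery robot, $x_t$ can be a finite summary of the scene, $u_t$ a choice of predictor and planner, and $y_t$ a full record of what happened.

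We are given losses $\mathcal L_i:\mathcal Y\to[0,1]$ with targets $\varepsilon_i\in[0,1]$, where $i$ ranges over any nonempty set $I$, and a utility $V:\mathcal Y\to[0,1]$. Write
$$\hat R^i_T=\frac1T\sum_{t=1}^T\mathcal L_i(y_t),\qquad \hat V_T=\frac1T\sum_{t=1}^TV(y_t).$$
Infinite families arise naturally. For example, one may bound how often the robot comes within distance $r$ of a person, for every $r$ at once.

**Definition 1 (Controllable).** A world is *controllable at utility* $v\in[0,1]$ if, for each starting state, some controller that knows $W$ ensures on every trajectory that
$$\limsup_T\hat R^i_T\le\varepsilon_i\ \text{ for all } i\in I,\qquad \liminf_T\hat V_T\ge v.$$
It is *controllable* if this holds with $v=0$.

A fallback that meets the targets over $K$ steps from any state makes the world controllable. The converse fails. Take two lanes and two risks with targets $1/2$. Staying in the first lane costs $(1,0)$, staying in the second costs $(0,1)$, and changing lanes costs $(1,1)$. Alternating stays of lengths $1,2,3,\dots$ control both risks, yet no finite stretch of driving meets both targets.

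The requirement on every starting state excludes irreversible mistakes. If one of two unlabelled doors leads to permanent failure, an uninformed agent cannot be sure to avoid it.

We treat risk and utility together. A *criterion* is a function $\rho$ from finitely supported distributions on $\mathcal Y$ to $(-\infty,\infty]$, with smaller values preferred. We require it to be quasiconvex, so that a mixture is never worse than its worst component. We also require it to be lower semicontinuous on the distributions over each finite subset of $\mathcal Y$. The two main examples are
$$\rho_R(\nu)=\sup_{i\in I}\,(\mathbb E_\nu\mathcal L_i-\varepsilon_i),\qquad
\rho_V(\nu)=\begin{cases}-\mathbb E_\nu V&\text{if }\rho_R(\nu)\le0,\\ +\infty&\text{otherwise.}\end{cases}$$

**Definition 2 (Traps, Flows & Value).** A *trap* consists of a nonempty set $Z\subseteq\mathcal X$, a map $\sigma:Z\times\mathcal U\to Z$, and, for each $(x,u)\in Z\times\mathcal U$, a finitely supported distribution $\mu_{x,u}$ on $\{y:(y,\sigma(x,u))\in W(x,u)\}$. A *flow* on $(Z,\sigma)$ is a probability vector $f$ on $Z\times\mathcal U$ with
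$$\sum_uf(x,u)=\sum_{(z,u):\,\sigma(z,u)=x}f(z,u)\qquad\text{for all }x\in Z.$$
Put $\nu_f=\sum_{x,u}f(x,u)\mu_{x,u}$. The *value* of the world is
$$\operatorname{val}_\rho(W)=\sup_{\text{traps}}\ \min_{\text{flows }f}\ \rho(\nu_f).$$

The flows are exactly the mixtures of uniform distributions on simple cycles. They form a nonempty polytope, so the minimum is attained. The next proposition shows that no controller, however well informed, can beat the value from every state.

**Proposition 1.** *Let $\alpha<\operatorname{val}_\rho(W)$. There are a starting state and a strategy of the world such that, whatever the agent does, the outcomes lie in a fixed finite set and every limit point of their empirical distribution has $\rho>\alpha$. Consequently:*

1. *If $W$ is controllable at utility $v$, then $\operatorname{val}_{\rho_V}(W)\le-v$.*
2. *If $W$ is controllable with targets $\varepsilon_i-\gamma$, then $\operatorname{val}_{\rho_R}(W)\le-\gamma$.*

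*Proof.* Take a trap with $\min_f\rho(\nu_f)>\alpha$ and start in $Z$. For each $(x,u)$, fix a sequence in the support of $\mu_{x,u}$ whose empirical distribution converges to $\mu_{x,u}$. On the $j$th use of $(x,u)$, the world emits the $j$th term and moves to $\sigma(x,u)$.

The numbers of entries to and exits from a state differ by at most one. So every limit point of the state–action frequencies is a flow $f$, and along the same subsequence the outcome distribution tends to $\nu_f$. This proves the first claim. For the two consequences, play this strategy against the controller of Definition 1. ∎

The value can also be bounded by considering one weighted risk at a time. For a finitely supported probability vector $w$ on $I$, let $X_w(y)=\sum_iw_i(\mathcal L_i(y)-\varepsilon_i)$.

**Proposition 2.** *Suppose that for every $w$ there is a policy $\pi_w:\mathcal X\to\mathcal U$ such that $X_w$ has mean at most $\alpha$ on every cycle of transitions of $W$ that follows $\pi_w$. Then $\operatorname{val}_{\rho_R}(W)\le\alpha$.*

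*Proof.* Fix a trap. Iterating $x\mapsto\sigma(x,\pi_w(x))$ leads to a cycle, and the uniform flow $f$ on it has $\mathbb E_{\nu_f}X_w\le\alpha$. By the minimax theorem, for each finite $I_0\subseteq I$ some flow has $\mathbb E_{\nu_f}\mathcal L_i-\varepsilon_i\le\alpha$ for all $i\in I_0$. The set of flows is compact, so one flow works for all of $I$. ∎

## IV. Theory & Ledger Controller Algorithm

Call a triple $e=(x,u,x')\in\mathcal X\times\mathcal U\times\mathcal X$ an *edge*, whether or not the world allows it. There are $E=S^2A$ edges. We identify a pair $(x,u)$ of a trap with the edge $(x,u,\sigma(x,u))$. The controller rests on the following dichotomy.

**Proposition 3.** *Let $\lambda_e\ge0$ be weights on the edges and let $x\in\mathcal X$. At least one of the following holds.*

- **(a)** *There is a policy $\pi:\mathcal X\to\mathcal U$ such that, for all $m$, every walk of $m$ edges from $x$ with actions given by $\pi$ has total weight at least $m-S$.*
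- **(b)** *There are a nonempty $Z\subseteq\mathcal X$ and a map $\sigma:Z\times\mathcal U\to Z$ such that each edge of $(Z,\sigma)$ has weight less than $S$, and each flow on $(Z,\sigma)$ has $\sum_ef_e\lambda_e<1$.*

*Proof.* Consider the game in which the agent chooses an action, an opponent chooses any next state, and the agent receives the long-run mean weight. By the theorem of Ehrenfeucht and Mycielski [21], a finite game of this kind has a value from $x$, and each player can secure it with a strategy that depends only on the current position.

If the value is at least $1$, let $\pi$ be the agent's strategy. Every cycle reachable from $x$ under $\pi$ has mean weight at least $1$, since the opponent could otherwise repeat it forever. A walk splits into cycles and a path of fewer than $S$ edges, which gives (a).

Otherwise let $\sigma$ be the opponent's strategy. Every cycle reachable from $x$ under $\sigma$ has mean weight less than $1$. Let $Z$ be a reachable strongly connected component with no outgoing edges. Each of its edges lies on a cycle of length at most $S$, and so has weight less than $S$. Each flow is a mixture of cycles, which gives (b). ∎

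**The ledger.** Each past round $s$ carries a weight $b_s\in[0,1]$, set to $1$ when the round is played. With $e_s=(x_s,u_s,x_{s+1})$, the *stock* of an edge is
$$N_e=\sum_{s:\,e_s=e}b_s.$$
Time is divided into epochs $k=1,2,\dots$, with parameters
$$c_k=\lceil k/E\rceil,\qquad n_k=\lfloor\sqrt{Sc_k}\rfloor.$$

**The controller.** In epoch $k$, write $c=c_k$ and proceed as follows.

1. **Update.** For each edge, let the control variable $\lambda_e$ be $3S\exp(-N_e/c)$, rounded down to a multiple of $1/c$. Solve the game of Proposition 3 from the current state.
2. **Settle.** In case (b), set $\mu_e=N_e^{-1}\sum_{s:\,e_s=e}b_s\delta_{y_s}$ for each edge $e$ of $(Z,\sigma)$. Choose a flow $f$ minimizing $\rho(\sum_ef_e\mu_e)$. For each of these edges, multiply the weights of its rounds by $1-f_e/N_e$. Return to step 1.
3. **Act.** In case (a), follow $\pi$ for $n_k$ rounds and begin the next epoch.

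Step 2 is well defined. Its edges have $\lambda_e<S$, hence $\lambda_e\le S-1/c$, hence $3S\exp(-N_e/c)<S$. Therefore $N_e>c\ln3>1\ge f_e$. Each settlement removes exactly one unit of weight from the ledger, so the loop terminates.

**Theorem 1 (Ledger Controller).** *Let $\rho$ be any criterion. In every world with $S$ states and $A$ actions, on every trajectory, the weights after round $T$ satisfy*
$$\sum_{s\le T}b_s\le B_T:=34\,(S^4AT^2)^{1/3}.\tag{1}$$
*Moreover, if $J=T-\sum_{s\le T}b_s$ is positive, then the distribution $\bar\nu_T=J^{-1}\sum_{s\le T}(1-b_s)\delta_{y_s}$ satisfies*
$$\rho(\bar\nu_T)\le\operatorname{val}_\rho(W).\tag{2}$$

Once $B_T<T$, the empirical distribution of outcomes is therefore within $B_T/T$, in total variation, of a distribution that attains the value.

*Proof of Theorem 1.* The triple $(Z,\sigma,\mu)$ used in a settlement is a trap of $W$, because it is built from transitions that occurred. The settlement removes weight $b_sf_e/N_e$ from each round $s$ on edge $e$. The outcomes of the removed weight thus have distribution $\nu_f$, and $\rho(\nu_f)\le\operatorname{val}_\rho(W)$ by the choice of $f$.

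There have been exactly $J$ settlements, and $\bar\nu_T$ is the average of their distributions. Quasiconvexity gives (2). It remains to bound the size of the ledger, which we do in Lemma 1.1. ∎

**Lemma 1.1.** *Inequality (1) holds whichever flows are chosen in step 2.*

*Proof.* Let $\varphi(z)=3S\exp(-z/c)$, with $c$ the current parameter, and define
$$\Phi=\sum_e\Big(N_e-\int_0^{N_e}\varphi(z)\,dz\Big).$$
Initially $\Phi=0$. At all times
$$\sum_sb_s=\sum_eN_e\le\Phi+3ScE.\tag{3}$$
The potential changes in three ways.

*A new epoch.* Increasing $c$ increases $\varphi$, so $\Phi$ does not increase.

*A settlement.* Each stock falls by $f_e\le1$. Since $\varphi(N_e)\le\lambda_e+1/c$ and $\sum_ef_e\lambda_e<1$,
$$\Delta\Phi\le-1+\exp(1/c)\sum_ef_e\varphi(N_e)\le-1+(1+1/c)\exp(1/c)\le\frac5c.$$
The last step holds because $(1+z)\exp(z)-1$ is convex on $[0,1]$, vanishes at $0$, and is less than $5$ at $1$.

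*Acting.* Consider the first $m\le n_k$ rounds of step 3. No stock grows by more than $m$, so a round on edge $e$ adds at least $\exp(-m/c)\lambda_e$ to the integrals. By (a), the weights $\lambda_e$ of these rounds sum to at least $(m-S)_+$. Hence
$$\Delta\Phi\le m-\exp(-m/c)\,(m-S)_+\le S+\frac{m^2}{c}\le2S.$$

Now let round $T$ lie in epoch $k$. The $j$th settlement takes place after round $j$, so its parameter $c$ is at least that of the epoch containing round $j$. Charge the settlement to that round. All settlements together then contribute at most
$$\sum_{l\le k}\frac{5n_l}{c_l}\le5Sk,$$
because $n_l\le n_l^2\le Sc_l$. Thus $\Phi\le7Sk$. Since $c_kE\le k+E$, inequality (3) gives
$$\sum_sb_s\le10Sk+3SE.$$

To bound $k$, note that $n_l\ge\frac12\sqrt{l/(SA)}$. Therefore
$$T\ge\sum_{l<k}n_l\ge\frac{(k-1)^{3/2}}{3\sqrt{SA}},$$
so $k-1\le(9SAT^2)^{1/3}$. It follows that
$$\sum_sb_s\le21(S^4AT^2)^{1/3}+13S^4A.$$
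If $T\ge S^4A$, the right side is at most $B_T$. If $T<S^4A$, then $\sum_sb_s\le T\le(S^4AT^2)^{1/3}$ directly. ∎

**Remark 1.** Inequality (2) remains true if the value is computed using only traps built from transitions seen by time $T$. Behavior that the world is capable of but never shows costs nothing.

**Remark 2.** By time $T$ the controller solves at most $2T$ games. After scaling by $c$, their weights are integers of size at most $3Sc$, so each can be solved in time polynomial in $S$, $A$ and $c$ [22]. For $\rho_R$ or $\rho_V$ with finitely many risks, the minimization in step 2 is a linear program.

### Risk & Utility Guarantees

**Corollary 2.** *Run the controller with $\rho_V$. If the world is controllable at utility $v$, then on every trajectory, for every $T$ and every $i\in I$,*
$$\hat R^i_T\le\varepsilon_i+34\Big(\frac{S^4A}{T}\Big)^{1/3},\qquad
\hat V_T\ge v-34\Big(\frac{S^4A}{T}\Big)^{1/3}.$$
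*The controller does not need to know $v$.*

*Proof.* If $J=0$, then $B_T\ge T$ and there is nothing to prove. Otherwise Proposition 1 and (2) give $\rho_V(\bar\nu_T)\le-v$. Hence $T\hat R^i_T\le J\varepsilon_i+(T-J)$ and $T\hat V_T\ge Jv$. Now use $T-J\le B_T$. ∎

For the controller run with $\rho_R$, the same splitting gives, in every world,
$$T(\hat R^i_T-\varepsilon_i)\le J\operatorname{val}_{\rho_R}(W)+B_T.\tag{4}$$
When there is a margin, this supplies the fallback that CDT assumes.

**Corollary 3 (A Universal Fallback).** *Suppose the world is controllable with targets $\varepsilon_i-\gamma$, for some unknown $\gamma\in(0,1]$. Let*
$$C=68^3S^4A/\gamma^2,\qquad K=\lceil136^3S^4A/\gamma^3\rceil.$$
*Started in any state, the controller run with $\rho_R$ satisfies $\hat R^i_T\le\varepsilon_i+C/T$ for all $T$ and $i$, and $\hat R^i_K\le\varepsilon_i-\gamma/2$ for all $i$.*

*Now follow an arbitrary planner while every cumulative excess $\sum_{s\le t}(\mathcal L_i(y_s)-\varepsilon_i)$ is nonpositive. When this fails, hand control to a fresh ledger controller until it holds again. Then $\hat R^i_T\le\varepsilon_i+(C+1)/T$ for all $T$ and $i$, and each handover lasts at most $K$ rounds.*

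*Proof.* By Proposition 1 and (4),
$$T(\hat R^i_T-\varepsilon_i)\le2B_T-\gamma T.$$
The right side is positive only when $T<68^3S^4A/\gamma^3$, and then it is at most $C$. At $T=K$ it is at most $-\gamma K/2$, which is at most $-1$. Every cumulative excess is at most $1$ when a handover begins, which proves the second part. ∎

**Remark 3 (Continuous States).** Let the true state $\xi$ lie in a metric space divided into $S$ cells of diameter at most $\Delta$, and let $x$ be its cell. Suppose that for every $w$ there is a function $Q_w(\xi,u)$, $L$-Lipschitz in $\xi$, such that every possible transition satisfies
$$X_w(y)+\min_{u'}Q_w(\xi',u')\le Q_w(\xi,u).$$
Choose a point $\xi_x$ in each cell. Let $\pi_w(x)$ minimize $Q_w(\xi_x,\cdot)$, and let $h(x)$ be the minimum. Under $\pi_w$, every transition has $X_w(y)+h(x')\le h(x)+2L\Delta$. Proposition 2 and (4) then give
$$\hat R^i_T\le\varepsilon_i+2L\Delta+B_T/T.$$
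The certificates $Q_w$ only have to exist. The controller never computes them.

## V. Optimality of the Rate

With one risk and a fallback, the cumulative excess in [1] is bounded. Blackwell's theorem might suggest order $\sqrt T$ for a fixed number of risks. In fact two risks already force the exponent in Theorem 1, even when the agent has nothing to learn.

**Theorem 4.** *For every integer $d\ge2$ there is a controllable world with $4d+7$ states, two actions, and two risks with targets $1/2$, with the following property. From a certain starting state, the world has a strategy such that, whatever the agent does, at time $T=(d+2)8^{d-1}$,*
$$\max_{i=1,2}\,T\Big(\hat R^i_T-\frac12\Big)\ge4^{d-2}=\frac14\Big(\frac{T}{d+2}\Big)^{2/3}.$$

The statement covers informed and randomized agents. It rules out any bound $\operatorname{poly}(S,A)\,T^\beta$ on the cumulative excess with $\beta<2/3$. In particular, a $\sqrt T$ bound must have a coefficient exponential in $S$.

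**Loss Functions.** An outcome is a pair $(\Delta r,\Delta p)$, with losses
$$\mathcal L_1=\frac{1+\Delta r+\Delta p}2,\qquad \mathcal L_2=\frac{1+\Delta r-\Delta p}2.$$
If $r$ and $p$ are the running totals, the larger cumulative excess is $(r+|p|)/2$.

**States & Decisions.** The actions are $+1$ and $-1$. There are two rooms $a=\pm1$. Room $a$ has a lobby and states $(a,j,s)$ for $0\le j\le d$ and $s=\pm1$. The transitions are as follows.

| State | Choice | Next state | $(\Delta r,\Delta p)$ |
|---|---|---|---|
| lobby $a$ | agent plays $a$ | $(a,d,a)$ | $(0,0)$ |
| lobby $a$ | agent plays $-a$ | lobby $-a$ | $(1,0)$ |
| $(a,j,+1)$, $j\ge1$ | world picks $s$ | $(a,j-1,s)$ | $(-2^{-j},0)$ |
| $(a,j,-1)$, $j\ge1$ | agent plays $s$ | $(a,j-1,s)$ | $(2^{-j},0)$ |
| $(a,0,s)$ | none | lobby $a$ | $(0,s)$ |

There is also an absorbing state $\bot$ with outcome $(0,0)$. From a lobby, whatever the action, the world may instead move to $\bot$ with outcome $(0,0)$. All losses lie in $[0,1]$. A *tour* of a room, from its lobby back to its lobby, takes $d+2$ rounds.

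*Proof of Theorem 4.* For $\theta\in[-1,1]$ define
$$g_0(\theta)=\theta,\qquad g_j(\theta)=|g_{j-1}(\theta)|-2^{-j}.$$
Suppose that the world maximizes, and the agent minimizes, the total of $\Delta r+\theta\Delta p$ until the next visit to the lobby. By induction on $j$, the value of this game from $(a,j,s)$ is $s\,g_j(\theta)$. A tour of room $a$ therefore has value $a\,g_d(\theta)$.

*The world is controllable.* Every weight vector has the form $w=(\frac{1+\theta}2,\frac{1-\theta}2)$, and then $X_w=(\Delta r+\theta\Delta p)/2$. Let $\pi_w$ go to a room with $a\,g_d(\theta)\le0$ and tour it optimally forever. Every cycle under $\pi_w$ either consists of such tours or stays at $\bot$. Proposition 2 gives $\operatorname{val}_{\rho_R}(W)\le0$, and (4) gives controllability.

*A potential for the world.* Put $\delta=2^{-d}$ and $M=4^{d-1}$. By induction, $g_d$ is a sawtooth that takes the values $\delta$ and $-\delta$ alternately at the points $-1,-1+2\delta,\dots,1$, starting with $\delta$. So each of the sets
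$$\Theta_a=\{\theta\in[-1,1]:a\,g_d(\theta)=\delta\}$$
is within $2\delta$ of every point of $[-1,1]$. Also $0\in\Theta_{+1}$, since $d\ge2$. Define
$$G_a(p)=\max_{\theta\in\Theta_a}\Big(\theta p-\frac{M\theta^2}2\Big)=\frac{p^2}{2M}-\frac M2\operatorname{dist}(p/M,\Theta_a)^2.$$
Since $2M\delta^2=1/2$, we have
$$\frac{p^2}{2M}-\frac12\le G_a(p)\le\frac{p^2}{2M}\qquad\text{for }|p|\le M.\tag{5}$$
At a visit to lobby $a$, let $\Psi=r+G_a(p)$. Start in lobby $+1$, where $\Psi=0$.

*The world's strategy.* Call a tour or a change of rooms a *move*. The world goes to $\bot$ at the first lobby visit at which $|p|=M$ or $8^{d-1}$ moves have been made. A move changes $p$ by $0$ or $\pm1$, so $|p|\le M$ throughout. Until the world stops, every move raises $\Psi$ by at least $\delta$:

- A change of rooms adds $1$ to $r$ and, by (5), lowers the second term of $\Psi$ by at most $1/2$.
- In a tour, the world takes $\theta\in\Theta_a$ attaining $G_a(p)$ and plays optimally for that $\theta$. The total changes over the tour satisfy $\Delta r+\theta\Delta p\ge\delta$ and $G_a(p+\Delta p)\ge G_a(p)+\theta\Delta p$.

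When the world stops, $\Psi\ge0$, and either $|p|=M$ or $\Psi\ge\delta8^{d-1}=M/2$. In both cases (5) gives
$$r+|p|\ge\Psi-\frac{p^2}{2M}+|p|\ge\Psi+\frac{|p|}2\ge\frac M2.$$
This happens within $(d+2)8^{d-1}$ rounds, and the totals never change afterwards. The larger cumulative excess is therefore at least $M/4=4^{d-2}$. ∎

**Remark 4.** Raise both targets in this world by $\gamma=2^{-d-2}/(d+2)$. The world then has margin $\gamma$, but the cumulative excess at the same time $T$ is still at least
$$4^{d-2}-\gamma T=2^{2d-5}\ge\frac{2^{-9}}{\gamma^2\log_2^2(1/\gamma)}.$$
So the power $\gamma^{-2}$ in the constant $C$ of Corollary 3 is also optimal among bounds polynomial in $S$.

## VI. Discussion & Conclusion

In a world with finitely many states and actions, whatever risk and utility levels an informed agent can guarantee from every state, an uninformed agent can guarantee up to $O((S^4A/T)^{1/3})$. It needs no fallback, no ordering of decisions by caution, and no counterfactual evaluations. Among bounds polynomial in the size of the world, the best exponent is the same for two risks with known dynamics as for infinitely many risks with unknown dynamics.

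Three questions remain open. First, we have not determined the optimal powers of $S$ and $A$, and the discretization in Remark 3 is expensive in high dimension. Second, our utility benchmark is a worst case: it treats every observed transition as one that the world can repeat at will. A controller that also adapts to partly random dynamics could earn more. Third, worlds with irreversible failures require some prior knowledge, and it would be useful to know how little suffices.
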